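# Conditionally Tight Limits on the Fixed-Parameter Approximability of Multiwinner Rules

Claude

*Autonomous unpublished manuscript*

## Abstract

Gupta, Jain, Saha, Saurabh and Upasana gave a parameterized approximation scheme for submodular Thiele rules on elections in which no $d$ voters approve the same $d$ candidates. Up to polynomial factors, it takes time $(dk/\epsilon)^{O(d^2k)}$, where $k$ is the committee size. We study how far this can be improved. Fix any such rule other than approval voting, common to all voters, and let $b$ be the number of its leading equal weights. Thus $b=1$ for Chamberlin–Courant and PAV.

We lower the exponent to $O(dk)$ and prove two matching conditional lower bounds. First, for every $d>b$, a factor $(1/\epsilon)^{\Omega(dk)}$ is necessary, whatever the remaining dependence on $k$. This assumes that finding an $r$-clique requires exponent $\Omega(r)$, which follows from ETH. The condition $d>b$ is sharp: for $d\le b$, an optimal committee can be found in FPT time. Second, under Gap-ETH and for every $d\ge4$, time $k^{\Omega(dk)}$ is necessary even if $\epsilon$ is a small constant and $\epsilon k$ extra seats are allowed. To our knowledge, both lower bounds are new already for Maximum Coverage.

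## 1 Introduction

An approval election consists of $m$ candidates and $n$ voters, each of whom approves some of the candidates. A Thiele rule is specified by a function $f$. A voter who approves $x$ members of a committee contributes $f(x)$ to its score, and the task is to find $k$ candidates of maximum score. When $f$ is non-decreasing and concave, the problem is called Submodular Multiwinner Election (SM-MwE). Examples are approval voting, where $f(x)=x$; proportional approval voting (PAV), where $f(x)=1+\frac12+\dots+\frac1x$; and Chamberlin–Courant, where $f(x)=\min\{x,1\}$. The first is solved by sorting, and the last is Maximum Coverage.

**Context of our results.** On unrestricted elections, Gap-ETH rules out a parameterized approximation scheme (FPT-AS) for Chamberlin–Courant [Manurangsi, 2020]. Skowron [2017] obtained one for submodular rules when ballots are short. A weaker restriction is that the election be *$K_{d,d}$-free*, meaning that no $d$ candidates have $d$ common approvers. Under this restriction, Maximum Coverage has an FPT-AS with running time $(dk/\epsilon)^{O(dk)}$ [Jain et al., 2023; Inamdar et al., 2024; Manurangsi, 2025]. We omit polynomial factors throughout this introduction.

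Gupta et al. [2025] extended this line of work to SM-MwE, even with a different function for each voter. For $K_{d,d}$-free elections they give an FPT-AS with running time $(dk/\epsilon)^{O(d^2k)}$ and a lossy kernel with $(dk/\epsilon)^{O(d^2)}$ candidates. They also give a one-additive approximation, which matches the optimum with $k+1$ seats in time $(dk)^{O(d^2k)}$.

The lower bounds we know of are much smaller. Under ETH, an FPT-AS for Max $k$-Vertex Cover needs time $(1/\epsilon)^{\Omega(k)}$ [Manurangsi, 2019]. This is the bound against which Manurangsi [2025] compares his algorithm. For constant $\epsilon$, standard linear-size reductions give $2^{\Omega(k)}$ under Gap-ETH. These bounds leave room for a running time of $(d/\epsilon)^{O(k)}$, with no $d$ in the exponent and no $k$ in the base.

**Our results and overview.** We show that, under the hypotheses of Section 2, neither can be removed. Fix a submodular Thiele rule other than approval voting, normalized to $f(1)=1$. Let $b$ be the largest integer with $f(b)=b$. The constants in the exponents of our lower bounds depend on the rule but not on $d$.

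- We give an FPT-AS with running time $(dk/\epsilon)^{O(dk)}$. When $d\le b$, we solve the problem exactly in FPT time (Theorem 1).

- For every $d>b$, an FPT-AS with running time $g(k)(1/\epsilon)^{ak}$ must have $a=\Omega(d)$, assuming the Clique Hypothesis, a consequence of ETH. Assuming only $\mathsf{FPT}\ne\mathsf{W[1]}$, the exponent of $1/\epsilon$ cannot be sublinear in $d$ (Theorem 2).

- Assuming Gap-ETH, there is a constant $\eta>0$ such that, for every $d\ge4$, reaching a $1-\eta$ fraction of the optimum with $(1+\eta)k$ seats takes time $k^{\Omega(dk)}$ (Theorem 3). This applies to approximation schemes and to one-additive approximations.

- Polynomial-time preprocessing can reduce the number of candidates to $(dk/\epsilon)^{O(d)}$. Under the same hypotheses and in the same ranges of $d$, parameter-preserving kernels need exponent $\Omega(d)$ on $1/\epsilon$ and on $k$, respectively (Corollary 4).

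Our algorithm is for a rule common to all voters. The lower bounds hold for each such rule, so they also apply to the more general model of Gupta et al.

The lower bounds extend to larger classes of coverage instances. A $K_{d,d}$-free set system has semi-ladder index and VC-dimension below $2d$ [Kundu et al., 2026]. Those authors give a one-additive approximation in time $2^{O(\Gamma k\log k)}$ for semi-ladder index $\Gamma$. They and Bhore et al. [2026] give schemes with running time $2^{\tilde O(Dk/\epsilon)}$ for VC-dimension $D$. By Theorem 3, under randomized Gap-ETH the first exponent is optimal, and the logarithmic dependence on $k$ in the second cannot be dropped.

## 2 The problem and the hypotheses

We describe the rule by its OWA vector $1=\lambda_1\ge\lambda_2\ge\dots\ge0$, so that $f(x)=\lambda_1+\dots+\lambda_x$. The rule is fixed. Each $\lambda_i$ is rational and computable in time polynomial in $i$, and not all $\lambda_i$ equal $1$. Let $b$ be the last index with $\lambda_b=1$, and put $\kappa=1-\lambda_{b+1}\in(0,1]$.

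The *profile graph* joins each voter to the candidates she approves. We write $N(\cdot)$ and $\deg(\cdot)$ for its neighborhoods and degrees. The *load* of a voter $v$ under a committee $S$ is $x_v=|N(v)\cap S|$.

> **SM-MwE**  (Parameter: $k$)
>
> **Input:** A profile graph and positive integers $k$ and $t$.
>
> **Question:** Is there a committee $S$ with $|S|\le k$ and $\mathrm{sco}(S):=\sum_v f(x_v)\ge t$?

We write $\mathrm{OPT}$ for the largest score of a committee of size at most $k$. Since the weights are non-increasing,

$$\mathrm{sco}(S)\le\sum_{c\in S}\deg(c)-\kappa\sum_v\max\{x_v-b,0\},\tag{1}$$

with equality if every load is at most $b$. Throughout, $d\ge2$, $0<\epsilon<1$, and logarithms are binary.

We use three hypotheses. Each asserts that its statement holds for some constant $\delta>0$.

- **ETH** [Impagliazzo et al., 2001]. Satisfiability of 3-CNF formulas with $M$ clauses cannot be decided in time $O(2^{\delta M})$.
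- **Gap-ETH** [Dinur, 2016; Manurangsi and Raghavendra, 2017]. No $O(2^{\delta M})$-time algorithm distinguishes satisfiable 3-CNF formulas from those in which every assignment falsifies at least $\delta M$ clauses.
- **Clique Hypothesis.** For no function $g$ can one decide in time $g(r)\nu^{\delta r+O(1)}$ whether a $\nu$-vertex graph has an $r$-clique.

ETH implies the Clique Hypothesis [Chen et al., 2006]. We recall a standard construction that shows this, since we use it later. Split the clauses evenly into $r$ groups. Create a vertex for each satisfying assignment of the variables of each group, and join consistent assignments from different groups. The graph has

$$\nu\le r\,8^{\lceil M/r\rceil}\tag{2}$$

vertices, and it has an $r$-clique exactly when the formula is satisfiable. The implication follows by taking $r$ to be a large constant.

Our reductions, Lemmas 3 and 6, are unconditional and deterministic. Hence the randomized versions of the hypotheses give the same bounds against randomized algorithms.

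## 3 A faster FPT-AS for SM-MwE

**Overview of the algorithm.** Like Manurangsi [2025] and Gupta et al. [2025], we distinguish two cases. When some degree is large, we keep the candidates of highest degree, and the analysis is Manurangsi's. When all degrees are small, we use a relaxed form of their sunflower rule. This form also gives the exact algorithm for $d\le b$.

A committee *saturates* a voter if her load is at least $b$.

**Lemma 1.** *Suppose that the election is $K_{d,d}$-free and that every committee of size at most $k$ saturates at most $h$ voters, where $h\ge1$ is given. If $m\ge(2k+d)(2h)^d$, then in polynomial time we can delete a candidate without changing $\mathrm{OPT}$.*

*Proof.* Start with the set $P$ of all candidates and with $T=\emptyset$. While some voter outside $T$ approves more than $|P|/(2h)$ members of $P$, add her to $T$ and restrict $P$ to the members she approves.

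During the first $d$ steps we have $|P|\ge2k+d$, and every voter in $T$ approves all of $P$. Completing $d$ steps would therefore produce a $K_{d,d}$. So the process stops earlier, with $|P|>2k$. Delete a candidate $c\in P$ of least degree.

Suppose that an optimal committee $S$ contains $c$. Let $x_v$ denote the loads under $S\setminus\{c\}$, and let $X$ be the set of voters it saturates. At most $|P|/2$ members of $P$ have an approver in $X\setminus T$. Hence some $c'\in P\setminus S$ has none, and

$$N(c')\cap X\subseteq T\cap X\subseteq N(c)\cap X.$$

Adding a new candidate $a$ to $S\setminus\{c\}$ increases the score by

$$\deg(a)-\sum_{v\in N(a)\cap X}(1-\lambda_{x_v+1}).$$

This is at least as large for $c'$ as for $c$, so $c'$ can replace $c$. ∎

**Theorem 1.** *Given a $K_{d,d}$-free election, we can delete candidates in polynomial time to achieve either of the following.*

1. *At most $(dk/\epsilon)^{O(d)}$ candidates remain, and the optimum is at least $(1-\epsilon)\mathrm{OPT}$.*
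2. *Provided that $d\le b$, at most $(dk)^{O(d^2)}$ candidates remain, and the optimum is unchanged.*

*Consequently, there is an FPT-AS with running time $(dk/\epsilon)^{O(dk)}(n+m)^{O(1)}$, and an exact FPT algorithm when $d\le b$.*

*Proof.* If $d\le b$, every saturated voter approves some $d$ committee members, and any $d$ members have fewer than $d$ common approvers. Part 2 follows by applying Lemma 1 exhaustively with $h=dk^d$. For part 1 there are two cases.

**Case 1: every candidate has degree below $dk/\epsilon$.** Apply Lemma 1 exhaustively with $h=\lceil dk^2/\epsilon\rceil$.

**Case 2: some candidate has degree at least $dk/\epsilon$.** Then $\tau:=\epsilon\,\mathrm{OPT}/k\ge d$. Keep the $k+d\lceil3k/\epsilon\rceil^d$ candidates of highest degree, or all candidates if there are fewer.

Any committee $R$ of size at most $k$ has $|N(R)|\le\mathrm{OPT}$. By counting the $d$-subsets of $N(R)$, the number of candidates with at least $\tau$ approvers in $N(R)$ is at most

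$$(d-1)\frac{(e\,\mathrm{OPT}/d)^d}{(\tau/d)^d}<d(3k/\epsilon)^d.$$

Start with an optimal committee $S$. While it contains a deleted candidate $c$, choose a kept candidate $c'\notin S$ with fewer than $\tau$ approvers in $N(S\setminus\{c\})$, and replace $c$ by $c'$. Removing $c$ loses at most $\deg(c)$, and adding $c'$ gains at least $\deg(c')-\tau\ge\deg(c)-\tau$. The total loss is at most $k\tau=\epsilon\,\mathrm{OPT}$.

The algorithms follow by trying all committees of the remaining candidates. ∎

## 4 Lower bound for FPT-AS

**Overview of the reduction.** We start from Set Packing, which asks whether $s$ of $m$ given sets are pairwise disjoint. We replace each element by many copies and let each set keep a sparse random selection of them. At a suitable density, intersecting pairs still intersect, while any three sets share fewer than $d$ elements. The number of copies needed is only $m^{O(1/d)}$, up to logarithms and a polynomial in the universe size. Scores are then small enough for an approximation scheme to detect a single intersection.

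**Lemma 2.** *Let $A_1,\dots,A_m$ be subsets of a universe of size $u\ge1$, where $m\ge2$, and let $d\ge3$. In time polynomial in $m+u+d$, we can construct sets $B_1,\dots,B_m$ over a universe of size $O(m^{6/d}u^3\log^3m)$ such that*

1. *for $i\ne j$, the sets $B_i$ and $B_j$ intersect if and only if $A_i$ and $A_j$ do;*
2. *any three of the sets $B_i$ have fewer than $d$ common elements.*

*Proof.* Let $U$ be the given universe, and put

$$L=\lceil2\log m\rceil,\qquad q=uL\lceil m^{3/d}\rceil,\qquad R=q^2L.$$

The new universe is $U\times[R]$, which has the stated size. For each $i$, put each element of $A_i\times[R]$ into $B_i$ with probability $1/q$, making all choices independently.

Disjoint pairs remain disjoint. An intersecting pair becomes disjoint with probability at most

$$(1-q^{-2})^R\le e^{-L}\le m^{-2}.$$

A given triple has at least $d$ common elements with probability at most

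$$(uR)^dq^{-3d}=(uL/q)^d\le m^{-3}.$$

The expected number of offending pairs and triples is therefore at most $\frac12+\frac16<1$.

Now fix the random choices one at a time, never increasing the conditional expectation of this number. At every stage, the size of each intersection is a sum of $uR$ independent Bernoulli variables. Its distribution can be computed exactly in polynomial time by dynamic programming. There are $O(m^3)$ intersections, so the whole procedure takes polynomial time. It ends with no offending pair or triple. ∎

**Lemma 3.** *Let $d>b$. Consider a Set Packing instance with $m\ge2$ sets, universe size $u\ge1$ and target $s\le m$. In time polynomial in $m+u+d$, we can construct a $K_{d,d}$-free election and parameters*

$$k=s+b-1,\qquad 1/\epsilon=O\big(s\,m^{6b/d}u^3\log^3m\big),$$

*such that the score of any $(1-\epsilon)$-approximate committee determines the answer. The implied constant depends only on the rule.*

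*Proof.* Create one *ordinary* candidate for each set, and create *main* voters as follows.

- If $d\ge b+2$, apply Lemma 2. The main voters are the elements of the new universe, and candidate $i$ is approved by $B_i$.
- If $d=b+1$, create one main voter for each intersecting pair of sets. She approves the two corresponding candidates. There are at most $m^2\le m^{6b/d}$ such voters.

Let $\Delta$ be the number of main voters plus one. Add $b-1$ *universal* candidates, each approved by all main voters. Finally, add voters who approve a single candidate, until ordinary candidates have degree $\Delta$ and universal candidates have degree $2\Delta$. Put

$$t=(k+b-1)\Delta,\qquad\epsilon=\kappa/(2t).$$

Any $d$ candidates include at least $d-b+1$ ordinary ones. In the first construction they include three, which have fewer than $d$ common approvers. In the second they include two, which have at most one. Thus the election is $K_{d,d}$-free.

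A committee consisting of all universal candidates and $s$ ordinary candidates has total degree $t$. Every other committee of size at most $k$ has total degree at most $t-\Delta$. In a committee of the first kind, all loads are at most $b$ exactly when the $s$ sets are pairwise disjoint.

By (1), a yes-instance has $\mathrm{OPT}=t$ and a no-instance has $\mathrm{OPT}\le t-\kappa$. Since $(1-\epsilon)t>t-\kappa$, the lemma follows. ∎

**Theorem 2.** *The following hold for SM-MwE on $K_{d,d}$-free elections, for every fixed submodular Thiele rule other than approval voting.*

1. *Assuming the Clique Hypothesis, there is $\alpha>0$ such that, for every fixed $d>b$ and every function $g$, no FPT-AS runs in time $g(k)(1/\epsilon)^{\alpha dk}(n+m)^{O(1)}$.*
2. *Assuming ETH, there are $\alpha,C>0$ such that, for every fixed $d>b$, no $(1-k^{-C})$-approximation runs in time $k^{\alpha dk}(n+m)^{O(1)}$.*
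3. *Assuming $\mathsf{FPT}\ne\mathsf{W[1]}$, no FPT-AS that takes $d$ as input runs in time $g(k,d)(1/\epsilon)^{h(k)\phi(d)}(n+m)^{O(1)}$, where $g,h,\phi$ are computable integer-valued functions and $\phi(d)=o(d)$.*

*In parts 1 and 2, the polynomial may depend on $d$.*

*Proof.* **Part 1.** By complementing the graph, we may ask for an independent set of size $r$ in a graph with $\nu\ge r$ vertices. Add fewer than $d$ isolated vertices, raising the target by the same amount, so that the target becomes $ds$ for an integer $s$.

For each independent set $I$ of size $d$, form a set consisting of the vertices of $I$ and the edges incident to them. The sets of $I$ and $I'$ are disjoint exactly when $I$ and $I'$ are disjoint and have no edge between them. Hence a packing of $s$ sets exists exactly when the required independent set does. If there are fewer than $\max\{s,2\}$ sets, the answer is immediate.

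There are at most $(\nu+d)^d$ sets over at most $(\nu+d)^2$ elements. In time $\nu^{O(d)}$, Lemma 3 produces an election with

$$dk\le r+db,\qquad1/\epsilon=O_d(\nu^{6b+8}).\tag{3}$$

The assumed FPT-AS would thus decide the instance in time $g'(r)\nu^{(6b+8)\alpha r+O_d(1)}$ for some function $g'$. Taking $\alpha=\delta/(6b+8)$ contradicts the Clique Hypothesis.

**Part 2.** Given a formula with $M$ clauses, use construction (2) with $r=\lceil M/\log M\rceil$, and then the reduction of part 1. For large $M$ we have

$$\nu\le M^4,\qquad k\ge\frac{M}{d\log M},\qquad dk\log k\le2M.$$

By (3), $1/\epsilon\le k^C$ for $C=5(6b+8)$ and large $M$. The assumed algorithm would decide satisfiability in time $2^{2\alpha M}M^{O_d(1)}$. Taking $\alpha=\delta/4$ contradicts ETH.

**Part 3.** We reduce from $r$-Clique using a smaller universe. Name the $\nu$ vertices by strings of $\lceil\log\nu\rceil$ bits, and order the $s=\binom r2$ pairs of positions in $[r]$.

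Create a set for each pair $P$ and each placement of two adjacent vertices at its positions. This set contains the element $P$. For every other pair $Q$ meeting $P$ and every bit index $a$, it also contains the element $(\{P,Q\},a,\beta)$. Here $\beta$ is the $a$-th bit of the vertex placed at $P\cap Q$ if $P<Q$, and the complement of that bit otherwise.

Sets created for the same pair intersect. Sets created for different pairs intersect exactly when they place different vertices at a common position. So packings of $s$ sets correspond to $r$-cliques. There are at most $r^2\nu^2$ sets and $O(r^3\log\nu)$ elements.

With $k=s+b-1$, search for $d>b$ such that $h(k)\phi(d)\le d$. This $d$ is a computable function of $r$. Lemma 3 gives

$$(1/\epsilon)^{h(k)\phi(d)}\le(r^2\nu^2)^{6b}(r\log\nu)^{O(d)}.$$

Since $(\log\nu)^{O(d)}\le d^{O(d)}\nu$, the assumed FPT-AS would solve Clique in FPT time. ∎

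By Theorem 1, the condition $d>b$ in part 1 cannot be relaxed.

## 5 Lower bound for additive and constant-factor approximation

The gaps in Section 4 are far smaller than the value of one seat. They therefore say nothing about constant $\epsilon$ or about extra seats, and we need a different construction.

**Overview of the reduction.** We encode $n$ Boolean variables with $O(n/(d\log n))$ seats by letting each candidate stand for $\Theta(d\log n)$ variables. Such grouping is standard in slightly superexponential lower bounds [Lokshtanov et al., 2018]. However, listing all assignments to a fixed group creates large bicliques.

Instead, we use many overlapping groups with small pairwise intersections. Each group gets one candidate, which asserts that all its variables are true. We choose the groups so that the true variables of *any* assignment can be almost partitioned into groups. The gap absorbs the few variables left over.

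### The starting problem

A *cubic system* has $n$ variables and $n$ equations. Every equation has the form $x+y+z=1$ with three distinct variables, and every variable occurs in exactly three equations. Equations may be repeated. The system is *satisfiable* if it has a $0/1$ solution. It is *$\gamma$-far* if every assignment of non-negative integers violates at least $\gamma n$ equations.

**Lemma 4.** *Assuming Gap-ETH, there are $\gamma,\delta'\in(0,1)$ such that no $O(2^{\delta'n})$-time algorithm distinguishes satisfiable cubic systems from $\gamma$-far ones.*

*Proof.* The transformation of Papadimitriou and Yannakakis [1991] makes every variable of a 3-CNF formula occur $O(1)$ times. It has linear size, preserves satisfiability, and loses only a constant factor in the gap. Apply it, and repeat literals so that every clause has three.

The first step uses standard gadgets for the one-in-three problem of Schaefer [1978]. For each variable $x$, introduce fresh variables $\bar x,o,o',o'',w$ and the equations

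$$x+\bar x+o=1,\quad w+o+o'=1,\quad w+o+o''=1,\quad w+o'+o''=1.$$

Over $\{0,1\}$, these force $o=0$ and $\bar x=1-x$, and they allow both values of $x$. For each clause $l_1\vee l_2\vee l_3$, introduce fresh variables $y_1,\dots,y_4$ and the equations

$$\bar l_1+y_1+y_2=1,\qquad y_2+l_2+y_3=1,\qquad y_3+y_4+\bar l_3=1.$$

These can be satisfied exactly when the clause is true.

Next, replace each variable $z$ that has $r$ occurrences by copies $z_1,\dots,z_r$, one for each occurrence. For every $i$ modulo $r$, add

$$z_i+a_i+a_i'=1,\qquad z_{i+1}+a_i+a_i'=1,\qquad s_i+a_i+a_i'=1,$$

where $a_i,a_i',s_i$ are fresh. These can be satisfied exactly when the copies agree. Now each $s_i$ occurs once, and every other variable occurs three times. Take three copies of the whole system and identify the three copies of each $s_i$. The result is cubic and has linear size. It is satisfiable if the formula is.

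Conversely, consider a non-negative integer assignment. Replacing values above $1$ by $1$ keeps every satisfied equation satisfied. In the first copy of the system, read off each variable of the formula from its first occurrence. Every falsified clause forces a violated equation in its own gadget, in the gadgets of its variables, or in the associated equality gadgets. Each equation is charged by $O(1)$ clauses, so a constant gap is preserved. ∎

### Choosing the groups

We need a partial Steiner system with small independence number. Such systems were studied for fixed set size by Rödl and Šiňajová [1994]. We need sets of logarithmic size, and we construct them greedily, in the spirit of the designs of Nisan and Wigderson [1994].

**Lemma 5.** *Fix $\eta\in(0,1)$ and an integer $j\ge2$. For sufficiently large $p$, let*

$$\ell=\left\lfloor\frac{(j-1)\log p}{2\log(2/\eta)}\right\rfloor.$$

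*In time $2^{O(p)}$, we can construct a family $\mathcal F$ of at most $p^j$ subsets of $[p]$, each of size $\ell$, such that*

1. *any two members share fewer than $j$ points;*
2. *every subset of $[p]$ of size at least $\eta p$ contains a member.*

*Proof.* Put $u=\lceil\eta p\rceil$. For large $p$,

$$\theta:=\binom u\ell\Big/\binom p\ell\ge(\eta/2)^\ell\ge p^{-(j-1)/2}.$$

Let $Q=\lceil2p/\theta\rceil$, so that $Q\le3p^{(j+1)/2}\le p^j$. Starting from the empty family, we add one member at a time for at most $Q$ rounds. Call a $u$-set *open* if it contains no current member. Call an $\ell$-set *admissible* if it shares fewer than $j$ points with every current member.

A uniformly random $\ell$-subset of a $u$-set contains $j$ specified points with probability at most $(\ell/u)^j$. Hence it is inadmissible with probability at most

$$Q\binom\ell j(\ell/u)^j\le3p^{-(j-1)/2}(\ell^2/\eta)^j\le\tfrac12.$$

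Thus every open set contains at least $\frac12\binom u\ell$ admissible sets. By averaging, as long as open sets exist, some admissible set lies in at least a $\theta/2$ fraction of them. Find one by exhaustive search and add it.

After $Q$ rounds, the number of open sets would be at most $2^p(1-\theta/2)^Q\le2^pe^{-p}<1$. So the process ends with no open set. ∎

### The reduction

**Lemma 6.** *Fix $\gamma\in(0,1)$ and $d\ge4$, and let $\eta=\gamma\kappa/(50b)$. Given a cubic system of sufficiently large size $n$, we can construct in time $2^{O(\sqrt n)}$ a $K_{d,d}$-free election with $n$ voters and $n^{O(d)}$ candidates, and integers $k,t$, such that*

1. *$dk\log k\le16\,b\,n\log(2/\eta)$;*
2. *if the system is satisfiable, some committee of size at most $k$ has score at least $t$;*
3. *if the system is $\gamma$-far, every committee of size at most $(1+\eta)k$ has score below $(1-\eta)t$.*

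*Proof.* Apply Lemma 5 with $j=\lceil d/3\rceil$ and $p=\lceil\sqrt n\rceil$. The voters are the equations. There are two kinds of candidates.

*Bundles.* Each variable shares an equation with at most six others. Color the variables with seven colors so that no equation contains two of the same color. Cut the color classes into at most $n/p+7$ *blocks* of size at most $p$, and identify each block with an initial segment of $[p]$.

For each block and each member of $\mathcal F$ contained in it, create a candidate called a *bundle*. It is approved by the equations that contain one of its $\ell$ variables. No equation contains two variables of one block, so every bundle has degree $3\ell$.

*Fillers.* These are needed only when $b>1$. Call two voters *linked* if they contain variables from a common block or approve a common filler. Perform $b-1$ rounds, each beginning with all voters unused. In a round, repeatedly choose $6\ell$ unused, pairwise unlinked voters, create a *filler* approved by exactly these voters, and mark them used.

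A voter is always linked to at most $9p+6\ell b$ others. So the choice can be made greedily as long as at least $6\ell(9p+6\ell b+1)$ voters are unused, and we end the round when fewer remain. This number is $o(n)$. Hence all but at most $\eta n$ voters approve exactly $b-1$ fillers, and no voter approves more. The number $F$ of fillers therefore satisfies

$$(b-1)(1-\eta)n\le6\ell F\le(b-1)n.$$

By construction, a filler shares at most one approver with any other candidate.

Set

$$k=F+\lfloor n/(3\ell)\rfloor,\qquad t=\lceil(1-6\eta)bn\rceil.$$

Then

$$3\ell(k+F)\le bn.\tag{4}$$

For $d\ge4$ we have $j-1\ge d/6$. For large $n$, this gives $\ell\ge d\log n/(48\log(2/\eta))$, and also $k\le n$. Part 1 now follows from (4). Three claims complete the proof.

**Claim 1.** *No four candidates have $d$ common approvers. In particular, the election is $K_{d,d}$-free.*

*Proof.* Four such candidates would all be bundles. A common approver contains only three variables, so two of the bundles come from the same block. They share at most $j-1$ variables. An equation approving both must contain a shared variable, because it contains at most one variable of that block. So they have at most $3(j-1)<d$ common approvers. ∎

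**Claim 2.** *If the system is satisfiable, then $\mathrm{OPT}\ge t$.*

*Proof.* Summing the equations shows that a solution has exactly $n/3$ true variables. In each block, repeatedly choose a bundle consisting of true variables that no chosen bundle contains yet. By Lemma 5, this is possible until fewer than $\eta p$ true variables are left in the block. In total, at most $\eta p(n/p+7)\le2\eta n$ true variables are left.

Take the chosen bundles and all fillers. This committee has at most $k$ members. Each equation has one true variable, so each voter approves at most one chosen bundle and has load at most $b$. By (1), the score is the total degree. This is an integer, and it is at least

$$(b-1)(1-\eta)n+3(n/3-2\eta n)\ge(1-6\eta)bn.$$

Hence the score is at least $t$. ∎

**Claim 3.** *If $|S|\le(1+\eta)k$ and $\mathrm{sco}(S)\ge(1-\eta)t$, then the system is not $\gamma$-far.*

*Proof.* Suppose that $S$ omits $q$ fillers. Put

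$$T=\sum_vx_v,\qquad E=\sum_v\max\{x_v-b,0\}.$$

Bundles have degree $3\ell$ and fillers have degree $6\ell$, so (4) gives

$$T=3\ell|S|+3\ell(F-q)\le(1+\eta)bn-3\ell q.$$

By (1), we also have $T-\kappa E\ge(1-\eta)t\ge(1-7\eta)bn$. Together these give

$$3\ell q+\kappa E\le8\eta bn,\qquad bn-T\le7\eta bn.$$

The number of voters whose load differs from $b$ is therefore at most

$$\sum_v|x_v-b|=2E+bn-T\le23\eta bn/\kappa.$$

The number of voters who do not approve exactly $b-1$ fillers of $S$ is at most $\eta n+6\ell q\le17\eta bn$. Thus all but at most $40\eta bn/\kappa<\gamma n$ voters approve exactly one bundle of $S$.

Assign to each variable the number of bundles of $S$ that contain it. The left side of an equation then equals the number of bundles of $S$ that it approves. So this assignment violates fewer than $\gamma n$ equations. ∎

This proves the lemma. ∎

**Theorem 3.** *Assume Gap-ETH, and fix a submodular Thiele rule other than approval voting. There are $\eta,\alpha>0$ such that, for every fixed $d\ge4$, no algorithm with running time $k^{\alpha dk}(n+m)^{O(1)}$ distinguishes the following two cases on $K_{d,d}$-free elections:*

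- *some committee of size at most $k$ has score at least $t$;*
- *every committee of size at most $(1+\eta)k$ has score below $(1-\eta)t$.*

*The polynomial may depend on $d$. In particular, neither a $(1-\eta)$-approximation nor a one-additive approximation runs in this time.*

*Proof.* Take $\gamma,\delta'$ from Lemma 4 and $\eta$ from Lemma 6. Put $\alpha=\delta'/(32b\log(2/\eta))$, which does not depend on $d$. By Lemma 6, such an algorithm would distinguish satisfiable cubic systems from $\gamma$-far ones in time

$$2^{O(\sqrt n)}+2^{\delta'n/2}n^{O_d(1)},$$

contradicting Lemma 4.

For the last assertion, note that $k$ tends to infinity with $n$ in Lemma 6, so $k+1\le(1+\eta)k$ for large $n$. Either approximation would then distinguish the two cases through the score of its output. ∎

## 6 Lower bound for lossy kernels

We consider parameter-preserving $(1-\epsilon)$-approximate kernels [Lokshtanov et al., 2017] whose reduction and lifting algorithms run in time polynomial in $n+m+1/\epsilon$ for each fixed $d$. Such a kernel outputs an election with the same rule and the same $k$. An optimal committee of that election lifts to a $(1-\epsilon)$-approximate committee of the input. Theorem 1 reduces the number of candidates to $(dk/\epsilon)^{O(d)}$, and the next result gives conditions under which this exponent is of the right order.

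**Corollary 4.** *For such kernels on $K_{d,d}$-free elections, the following hold with a constant $\alpha'>0$ that depends only on the rule.*

1. *Assuming the Clique Hypothesis, for every fixed $d>b$ and every function $g$, the number of candidates cannot be bounded by $g(k)(1/\epsilon)^{\alpha'd}$.*
2. *Assuming Gap-ETH, for every fixed $d\ge4$ and for $\epsilon$ equal to the constant $\eta$ of Theorem 3, the number of candidates cannot be $O(k^{\alpha'd})$.*

*Proof.* An output with $m'$ candidates can be solved by trying at most $(m'+1)^k$ committees. Take $\alpha'=\alpha/2$, with $\alpha$ from the relevant theorem. The first bound then contradicts part 1 of Theorem 2, and the second contradicts Theorem 3. ∎

## 7 Outlook

For $d\ge\max\{4,b+1\}$ and under Gap-ETH, the running time $(dk/\epsilon)^{O(dk)}$ has the right exponent, up to a constant factor, on both $k$ and $1/\epsilon$. The bound for $1/\epsilon$ needs only the Clique Hypothesis, and it holds exactly when $d>b$.

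Two questions remain. First, Theorem 3 does not cover $d=2$ or $d=3$, because bundles that share a variable already share three voters. Is there a scheme with running time $2^{O_\epsilon(k)}(n+m)^{O(1)}$ in these cases? Second, our constant $\eta$ is small. It would be interesting to know whether time $k^{\Omega(dk)}$ is needed for every ratio better than the best polynomial-time ratio, which is $1-1/e$ for Chamberlin–Courant.
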